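# Exact Inference in Generalized Similarity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized similarity network describes a distribution over many hypothesis variables by local Bayesian networks whose sets of hypotheses overlap. We ask whether the whole is tractable when every local network is. For strictly positive distributions with bounded cardinalities and bounded local treewidth, and for sets given as unions of contexts, we prove three results: (1) the network can be converted to a Bayesian multinet, and exact inference performed, in quasi-polynomial time; (2) if every context restricts at most $c$ variables, the time is $2^{O(c^2)}$ times a polynomial; and (3) under the exponential time hypothesis, the first bound cannot be made polynomial and the second is optimal. Inference becomes #P-hard if just two of the sets need not be given as unions of contexts.

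## 1 Introduction

Exact inference is fast in a Bayesian network of small treewidth. Many domains have no such network, although every situation that an expert can name has one. Geiger and Heckerman [1991], building on [Heckerman, 1991], proposed two representations for these domains. A *Bayesian multinet* has a local network for each block of a partition of the hypotheses. A *similarity network* has one for each set of a connected cover. Overlapping sets are convenient for the expert and disjoint sets are convenient for inference, so the authors elicit a similarity network and convert it to a multinet.

They then generalize both representations to several hypothesis variables, and close by calling for efficient inference procedures. Their methods, like those of [Geiger and Heckerman, 1996], treat the hypotheses one at a time. With many hypothesis variables there are exponentially many hypotheses, and the natural shortcuts fail. Inclusion–exclusion is exponential in the number of sets. Deleting the overlaps creates new dependencies. Splitting on variables until every piece lies inside one set amounts to a tree-like resolution proof that the sets form a cover. That can take exponentially many pieces even when each set fixes three variables [Chvátal and Szemerédi, 1988].

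We show that an efficient conversion nevertheless exists. Its blocks need not lie inside any of the given sets. Local networks must agree where they overlap, and this forces the distribution to have small treewidth in contexts that the expert never considered.

The closest earlier results concern Boolean functions. A function with certificates of size $c$ has a decision tree of depth $c^2$ (see [Buhrman and de Wolf, 2002]). A function with a small DNF and a small CNF has a decision tree of quasi-polynomial size [Ehrenfeucht and Haussler, 1989; Jukna et al., 1999]. In those theorems the function is constant on each piece. Here each piece carries its own graphical model, with its own graph and ordering.

Inference with context-specific independence [Boutilier et al., 1996; Poole and Zhang, 2003] starts from mutually exclusive contexts for each table. Strong backdoors to bounded treewidth [Gaspers and Szeider, 2013] use one set of variables for all assignments. Backdoor DNFs [Ordyniak et al., 2021] allow overlap, but address satisfiability, where overlap is harmless. Sampling in the manner of Karp and Luby [1983] approximates our queries. We know of no earlier subexponential method that answers them exactly.

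Section 2 states the main theorems, Section 3 gives the conversion, Section 4 proves the lower bounds, and Section 5 summarizes.

## 2 Representation and Inference

### 2.1 Generalized Similarity Networks

The following variation on Geiger and Heckerman's secured building shows what overlap can offer.

> A guard watches a line of $m$ people, each a worker or a spy. Their types form a Markov chain. An informant calls with probability 0.9 if the line contains any spy, and with probability 0.1 otherwise.

A single Bayesian network for this story has treewidth $m$. Given that person $j$ is a spy, however, the call is irrelevant and a chain suffices. Given that everyone but the first person is a worker, one link suffices. These $m+1$ situations form a connected cover of the $2^m$ hypotheses.

Let $P$ be a strictly positive distribution on a set $U$ of $n\ge2$ variables, each with at most $q$ values. The variables in $H\subseteq U$ are *hypothesis variables* and the others are *findings*. A *box* is a product $B=\prod_{v\in U}B_v$ of nonempty sets of values. A *context* is a box that restricts only hypothesis variables. We identify a context with its set of hypotheses. The *width* of a Bayesian network is the treewidth of its moral graph.

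**Definition** A *generalized similarity network* of $P$ consists of sets $A_1,A_2,\ldots$ that cover the joint values of $H$ and form a connected hypergraph, together with a local Bayesian network of $P(\cdot\mid A_i)$ for each $i$. A local network may omit findings that, given $A_i$, are jointly independent of the variables it retains. Every finding appears in some local network. A *generalized multinet* has instead a partition into *blocks*, and its local networks omit nothing.

We assume that each $A_i$ is given as a list of contexts whose union is $A_i$, and we call these contexts *patches*. Explicit lists of hypotheses are a special case. Throughout, $k\ge2$ is the total number of patches, $w$ is the largest width of a local network, and $d=w+1$. Tables are rational and $L$ is the length of the input. The input is promised to be a network of some $P$. We write $\tilde O(x)$ for $x(\log x)^{O(1)}$.

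### 2.2 The Cost of Conversion

**Theorem 1** *For some $\lambda=(qd)^{O(1)}\log^4(nk)$, a generalized similarity network of a strictly positive distribution can be converted in time $2^\lambda L^{O(1)}$ to a generalized multinet of the same distribution. The multinet has at most $2^\lambda$ local networks, each of width at most $\lambda$, and its blocks are contexts. The probability of any assignment to some variables, given any assignment to others, can be computed exactly in the same time.*

When the patches are described by few variables, the dependence on $n$ and $k$ disappears from the number and width of the local networks.

**Theorem 2** *If every patch restricts at most $c\ge1$ variables, the multinet can be chosen to have $q^{O(c^2d)}$ local networks, each of width $\tilde O(cd^4)$. For fixed $q$ and $w$, conversion and exact inference take time $2^{O(c^2)}L^{O(1)}$.*

For example, if all variables are binary, every local network is a tree, and every patch fixes three variables, then a constant number of networks of constant width represents the distribution. This holds however complicated the cover is.

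### 2.3 Interactions

Let $g$ be a real function on a box $Y$, and let $M\subseteq U$. Choose two values in $Y_v$ for each $v\in M$ and one value in $Y_v$ for each other variable. The alternating sum of $g$ over the resulting $2^{|M|}$ points is a *mixed difference* on $M$.

**Definition** The set $M$ is an *interaction* of $g$ on $Y$ if some mixed difference on $M$ is nonzero. The *degree* of $g$ on $Y$ is the largest size of an interaction. The graph $\Gamma(g,Y)$ has vertex set $U$, and its edges are the interactions of size two.

The empty set is an interaction unless $g$ vanishes on $Y$. Subsets of interactions are interactions, so interactions are cliques of the graph. An interaction on a sub-box of $Y$ is an interaction on $Y$. Möbius inversion about any base point writes $g$ as a sum of terms, each depending on the variables of one interaction. Conversely, if $g$ is any sum of terms, every interaction is contained in the variables of one term.

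**Lemma 1** *Let $M$ be an inclusion-maximal interaction of $g$ on $Y$. If a box $B$ meets $Y$, and $Y_v\subseteq B_v$ for all $v\in M$, then $M$ is an interaction of $g$ on $B\cap Y$.*

A mixed difference on $M$ does not depend on the value of any $v\notin M$, for otherwise $M\cup\{v\}$ would be an interaction. So a nonzero one stays nonzero when we move the variables outside $M$ into $B\cap Y$. □

The next lemma extracts all that we need from the local networks. It follows the idea of Theorem 2 of [Geiger and Heckerman, 1991].

**Lemma 2** *A positive rational function $f$ proportional to $P$ can be evaluated in polynomial time. On every patch, the graph of $F=\log f$ has treewidth at most $w$. Hence $F$ has degree at most $d$ there.*

Call a set of findings *detached* on a set $A$ of hypotheses if, under each $P(\cdot\mid h)$ with $h\in A$, it is independent of the other findings and has a law that does not depend on $h$. Let $R_j$ be the findings in local network $j$, and $\bar R_j$ the remaining findings. Then $\bar R_j$ is detached on $A_j$.

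Choose any local network as the first. Number the others so that each $A_j$ shares a hypothesis $h_j$ with $A_1\cup\dots\cup A_{j-1}$. Put $O_j=\bar R_1\cap\dots\cap\bar R_j$ and $N_j=O_{j-1}\cap R_j$.

Suppose that $O_{j-1}$ is detached on $A_1\cup\dots\cup A_{j-1}$. Under $P(\cdot\mid h_j)$, both $O_{j-1}$ and $\bar R_j$ are independent of their complements. The four cells that they generate are therefore mutually independent. So the law of $O_{j-1}$ is the product of the laws of $N_j$ and $O_j$, and the law of $\bar R_j$ also has that of $O_j$ as a factor. It follows that $O_j$ is detached on $A_1\cup\dots\cup A_j$.

By induction, on $A_1$ the distribution $P$ is proportional to the first local network times $\prod_{j\ge2}P(N_j\mid h_j)$. The $j$th factor is proportional to local network $j$ with $H$ fixed to $h_j$ and $R_j\setminus N_j$ fixed arbitrarily. These factors and the first network have disjoint sets of variables. Thus, on a patch of $A_1$, the graph of $\log P$ is a disjoint union of subgraphs of moral graphs.

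We can now evaluate $P$ on each $A_i$ up to a constant. Matching the constants at shared points, along a spanning tree of the cover, gives $f$. □

## 3 Conversion to a Multinet

The conversion has two stages. The first splits the sample space into contexts on which $F$ has degree at most $d$. The second splits these until the graph of $F$ has small treewidth.

A patch $B$ is *alive* in a context $Y$ if it meets $Y$. Its *scope* is
$$s(B,Y)=\{v: Y_v\not\subseteq B_v\}\subseteq H .$$
Some patch contains at least a fraction $1/k$ of $Y$, and each variable in its scope reduces that fraction by a factor of at most $1-1/q$. Hence every context has an alive patch whose scope has size at most $\ell=\lceil q\ln k\rceil$. We call such a patch *short*. For Theorem 2 we take $\ell=c$ instead, so every alive patch is short.

To *query* a set of hypothesis variables is to split the current context according to their values. A *round* chooses a short patch and queries its scope. Along a sequence of rounds we write $Y_0\supseteq Y_1\supseteq\cdots$ for the contexts, $B_t$ for the patch chosen in $Y_{t-1}$, and $S_t=s(B_t,Y_{t-1})$. The sets $S_t$ are pairwise disjoint.

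### 3.1 Extrapolation

After a few rounds, one function of low degree explains every patch that the rounds left untouched. The formula resembles the self-correction of low-degree polynomials [Alon et al., 2005].

**Lemma 3** *After $d+1$ rounds there is a function $p$ of degree at most $d$ on $Y_{d+1}$ with the following property. If the scope of a patch $B$ in $Y_0$ is disjoint from $S_1\cup\dots\cup S_{d+1}$, then $F=p$ on $B\cap Y_{d+1}$.*

For each $t$, choose an assignment $\rho_t$ to $S_t$ that is consistent with $B_t\cap Y_{t-1}$. For $x\in Y_{d+1}$ and $J\subseteq\{1,\dots,d+1\}$, let $x^J$ be $x$ with its values on $S_t$ replaced by $\rho_t$ for all $t\in J$. Define
$$p(x)=\sum_{J\neq\emptyset}(-1)^{|J|+1}F(x^J).$$
If $t=\min J$, then $x^J$ lies in $Y_{t-1}$ and equals $\rho_t$ on $S_t$, so it lies in $B_t$. Each summand therefore has degree at most $d$ in $x$.

Now let $B$ be as in the statement and let $x\in B\cap Y_{d+1}$. All the points $x^J$ lie in $B$. There $F$ is a sum of terms with at most $d$ variables each. Every term misses one of the $d+1$ sets $S_t$, so it cancels in $\sum_J(-1)^{|J|}F(x^J)$. This sum is thus zero, which says that $F(x)=p(x)$. □

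Put $G=F-p$ and consider a context $Y\subseteq Y_{d+1}$. An alive patch $B$ *agrees* in $Y$ if $G$ vanishes on $B\cap Y$. Otherwise it *disagrees*. In either case $G$ has degree at most $d$ on $B\cap Y$. If all alive patches agree, then $F=p$ on $Y$, and the first stage is finished there.

**Lemma 4** *Let $A$ agree in $Y$, let $B$ disagree, and let $M$ be a maximal interaction of $G$ on $B\cap Y$. Then some $v\in s(A,Y)$ satisfies $v\in M$ or $A_v\cap B_v\cap Y_v=\emptyset$. In particular, $s(A,Y)$ meets $s(B,Y)\cup M$.*

If $A_v\cap B_v\cap Y_v$ is empty, then $v$ is in both scopes, because both patches are alive. So if the lemma fails, $A$ meets $B\cap Y$ and its scope misses $M$. By Lemma 1, $M$ is then an interaction of $G$ on $A\cap B\cap Y$, where $G$ vanishes. □

### 3.2 Reducing the Degree

**Lemma 5** *If every patch restricts at most $c$ variables, then $O(c^2d)$ adaptive queries of single variables lead to a context on which $F$ has degree at most $d$.*

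Perform $d+1$ rounds, and stop if all alive patches agree. Otherwise choose a disagreeing patch $B$ and a maximal interaction $M$ of $G$ on $B\cap Y$. Query the hypothesis variables in $s(B,Y)\cup M$.

Every patch that is still alive has lost a variable from its scope. Either it lost one during the rounds, or it agreed by Lemma 3 and lost one by Lemma 4. After at most $c$ repetitions, the context lies inside a patch. Each repetition queries at most $(d+2)c+d$ variables. □

For long patches we use unbalanced trees, as Ehrenfeucht and Haussler [1989] do. To *split on* a pair $(v,a)$ is to divide the context into the parts $v=a$ and $v\ne a$. We call the first branch a *hit*.

**Lemma 6** *In general, the sample space can be split into at most $2^\mu$ contexts on which $F$ has degree at most $d$, where $\mu=(qd)^{O(1)}\log^4(nk)$.*

We work in phases. Suppose that $N$ patches are alive when a phase begins. As soon as at most $3N/4$ are alive on a branch, a new phase begins there. Every branch therefore has $O(\log k)$ phases.

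Put $\delta=1/(4q\ell(d+1))$. A pair $(v,a)$ with $a\in Y_v$ is *heavy* in $Y$ if at least $\delta N$ alive patches exclude the value $a$ of $v$. A phase has three steps.

*Step 1.* Split on heavy pairs as long as there are any.

*Step 2.* Perform $d+1$ rounds and form $G$. Before these rounds no pair was heavy, so each variable was in the scope of at most $q\delta N$ alive patches. The rounds therefore touch the scopes of at most $(d+1)\ell q\delta N=N/4$ patches. By Lemma 3, more than $N/2$ alive patches agree for as long as the phase lasts.

*Step 3.* Repeat the following. If all alive patches agree in the current context $Y$, output $Y$. Otherwise choose a short patch, and distinguish two cases.

(a) *The short patch disagrees.* By Lemma 4, one set of at most $\ell+d$ variables meets the scope of every agreeing patch. So some value of some variable is excluded by at least $N/(2q(\ell+d))\ge\delta N$ alive patches. Split on this heavy pair.

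(b) *The short patch, $A$, agrees.* Let $j$ be the largest size of an interaction of $G$ on $B\cap Y$, over all alive patches $B$. A *token* is a pair $(B,M)$ in which $M$ is such an interaction of size $j$. Each of these interactions is maximal, so Lemma 4 assigns to each token a variable of $s(A,Y)$. Choose a variable $v$ assigned to at least a fraction $1/\ell$ of the tokens, and split on $(v,a)$ for some $a\in A_v\cap Y_v$. A hit destroys all those tokens: either $B$ dies, or $v\in M$ is left with one value.

We now count the branches of a phase. Each hit on a heavy pair kills $\delta N$ patches, so a branch has at most $1/\delta$ such hits. As the context shrinks, no new interactions arise. Hence $j$ never increases, and no tokens appear while $j$ is constant. There are $d+1$ possible values of $j$, each with at most $kn^d$ tokens. A branch thus has at most
$$r=1/\delta+(d+1)\bigl(1+\ell\ln(kn^d)\bigr)$$
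hits in all.

Every split removes a value, so a branch has at most $nq$ splits. The branch is determined by the positions of its hits and by the answers in Step 2. A phase therefore has at most $(nq+1)^r q^{(d+1)\ell}$ branches. Multiplying over $O(\log k)$ phases gives the bound. □

### 3.3 Reducing the Width

We use the following theorem of Chekuri and Chuzhoy [2013, Theorem 1.1]. A graph of treewidth $\tau$ contains $h$ vertex-disjoint subgraphs of treewidth at least $r$ whenever $hr^2\le\tau/\mathrm{polylog}\,\tau$. The idea of contracting such obstructions to obtain a dense bipartite minor appears in [Gaspers and Szeider, 2013].

**Lemma 7** *Let $\Gamma_1,\dots,\Gamma_T$ be graphs on $U$ of treewidth at most $w$. Let $Z\subseteq U$ have at most $z$ elements, where $z\ge1$, and let $\Gamma$ be a graph on $U\setminus Z$. Suppose that every connected subgraph of $\Gamma$ of treewidth greater than $w$ contains a connected subgraph $J$ such that, for some $t$, $J$ is a subgraph of $\Gamma_t$ and has more than $2w$ neighbors in $Z$ in $\Gamma_t$. Then $\Gamma$ has treewidth $\tilde O(Tzd^2)$.*

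Otherwise $\Gamma$ contains $Tz$ vertex-disjoint subgraphs of treewidth greater than $w$, which we may take to be connected. Among their subgraphs $J$, some $z$ share the same index $t$. Contract each of these in $\Gamma_t$ and keep also the vertices of $Z$. This gives a minor of $\Gamma_t$ with at most $2z$ vertices and more than $2wz$ edges. But a graph of treewidth at most $w$ has at most $w$ times as many edges as vertices. □

**Lemma 8** *Suppose that $F$ has degree at most $d$ on $Y_0$. After $T=4d(\lceil2\log_2n\rceil+1)$ rounds, $\Gamma(F,Y_T)$ has treewidth $\tilde O(T^2\ell d^2)$.*

Put $Z=S_1\cup\dots\cup S_T$ and $\Gamma_t=\Gamma(F,B_t\cap Y_{t-1})$. By Lemma 2, each $\Gamma_t$ has treewidth at most $w$. The vertices of $Z$ are isolated in $\Gamma(F,Y_T)$. Let $\Gamma$ be the rest of that graph.

For each edge $e$ of $\Gamma$, choose sets
$$e\subseteq M_e^T\subseteq M_e^{T-1}\subseteq\dots\subseteq M_e^0,$$
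where $M_e^t$ is a maximal interaction of $F$ on $Y_t$. Give $e$ the *color* $t$ if $M_e^{t-1}$ meets $S_t$. Since $|M_e^0|\le d$ and the sets $S_t$ are disjoint, an edge has at most $d$ colors.

If $e$ lacks color $t$, then $M_e^{t-1}$ is a clique of $\Gamma_t$ by Lemma 1. This clique contains $e$. For each color $u>t$ of $e$, it also contains a vertex of $S_u$. Consequently:

($*$) A walk in $\Gamma$ that lacks color $t$ lies in $\Gamma_t$. There it has at least as many neighbors in $Z$ as it has colors greater than $t$.

Let $C$ be a connected subgraph of $\Gamma$ of treewidth greater than $w$. It has every color, since it lies in no $\Gamma_t$. Take a walk of length less than $n^2$ that traverses all its edges. We claim that some subwalk lacks a color $t$ and has more than $2w$ colors greater than $t$.

Suppose not, and divide the colors into consecutive groups of $4d$. If a subwalk has all the colors of one group, then one of its two halves has at least $2d>2w$ of them. By our supposition, that half has all the colors of the next lower group. Start with the highest group and repeat. Within $\lceil2\log_2n\rceil$ halvings we reach a single edge with $4d$ colors, which is impossible.

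By the claim and ($*$), Lemma 7 applies with $z=T\ell$. □

**Lemma 9** *Suppose that every patch restricts at most $c$ variables and that $F$ has degree at most $d$ on the current context. Then at most $3dc^2$ adaptive queries of single variables lead to a context on which the graph of $F$ has treewidth $\tilde O(cd^4)$.*

Put $T=3d$. Stop if the current context $Y$ lies inside a patch. Otherwise, greedily choose alive patches with pairwise disjoint scopes. If fewer than $T$ are found, query the union of their scopes and repeat. Each repetition shortens the scope of every surviving patch, so there are at most $c$ repetitions.

It remains to bound the treewidth when we find $T$ patches $B_t$ with disjoint scopes $S_t$. Put $Z=\bigcup_tS_t$, $\Gamma=\Gamma(F,Y)-Z$ and $\Gamma_t=\Gamma(F,B_t\cap Y)$. Extend each edge $e$ of $\Gamma$ to a maximal interaction $M_e$ of $F$ on $Y$, and give $e$ color $t$ if $M_e$ meets $S_t$. Again an edge has at most $d$ colors. By Lemma 1, a walk that lacks color $t$ lies in $\Gamma_t$, where it has at least as many neighbors in $Z$ as it has colors.

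A connected subgraph of $\Gamma$ of treewidth greater than $w$ has all the colors. Take a shortest walk in it that has all the colors, and delete the first edge. The remaining walk lacks some color and retains at least $T-d>2w$ colors. Lemma 7 applies with $z=Tc$. Restoring $Z$ adds at most $Tc$ to the treewidth. □

### 3.4 The Algorithm

#### Conversion Algorithm

**Input:** A generalized similarity network of a strictly positive distribution $P$.

**Output:** A generalized multinet of $P$ and the probabilities of its blocks.

1. Construct $f$ by Lemma 2.
2. Split the sample space by Lemma 6, or by Lemma 5 for Theorem 2.
3. Split each resulting context by Lemma 8, or by Lemma 9 for Theorem 2.
4. On each final context $Y$, factor $f$ over its interactions and build a junction tree. Compute $\sum_{x\in Y}f(x)$ and a Bayesian network of $P(\cdot\mid Y)$.
5. Normalize these sums to obtain the probabilities $P(Y)$.

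Only hypothesis variables are ever split, so the final contexts partition the hypotheses. For Theorem 1 there are at most $2^\mu q^{T\ell}$ of them, with $T$ as in Lemma 8. Their graphs have treewidth $\tau=\tilde O(\ell d^4\log^2n)$. For Theorem 2 there are $q^{O(c^2d)}$ contexts, and $\tau=\tilde O(cd^4)$.

The algorithm needs the interactions of $F$ or $G$ only on boxes where their degree is at most $d$. These are the subsets of the sets with nonzero Möbius terms. The terms are computed from the points that differ from a base point in at most $d$ variables. Sums of logarithms are handled as products of rationals. All of this takes time $(nq)^{O(d)}L^{O(1)}$ per context.

A tree decomposition of width $O(\tau)$ can be found in time $2^{O(\tau)}n^{O(1)}$ [Korhonen, 2021]. The junction tree algorithm [Lauritzen and Spiegelhalter, 1988] then performs step 4 in time $q^{O(\tau)}(nq)^{O(d)}L^{O(1)}$. A perfect ordering of the triangulated graph gives a Bayesian network of width $O(\tau)$.

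Finally, for any partial assignment $e$ we have $P(e)=\sum_YP(Y)P(e\mid Y)$, and a posterior probability is a ratio of two such sums. This proves Theorems 1 and 2. □

## 4 Limitations

One construction yields all our lower bounds. Let $\varphi$ be a Boolean function of $\nu$ variables $z$, and suppose that we have a cover of the cube by sets on which $\varphi$ is constant. Add a binary variable $y$, treat every variable as a hypothesis variable, and let
$$P_\varphi(z,y)\propto2^{\,y\varphi(z)}.$$
Use the given sets, with $y$ unrestricted, together with the context $y=0$. This cover is connected, since every set meets the last one. If the given sets are subcubes, no local network has any links. If $|\varphi|$ is the number of points at which $\varphi=1$, then
$$P_\varphi(y=1)=\frac{2^\nu+|\varphi|}{2^{\nu+1}+|\varphi|}.$$
So one marginal probability determines $|\varphi|$.

The exponential time hypothesis implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo et al., 2001].

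**Theorem 3** *Under the exponential time hypothesis, exact inference is possible neither in time $L^{o(\log L/\log\log L)}$ nor in time $2^{o(c^2)}L^{O(1)}$, even for $q=2$ and $w=0$.*

Divide the clauses of a 3-CNF formula into $a$ groups of at most $b$ clauses, and let $C_i$ be the conjunction of group $i$. For nonempty $I\subseteq\{1,\dots,a\}$, put $\varphi_I=\bigvee_{i\in I}C_i$. By inclusion–exclusion, the formula has $\sum_I(-1)^{|I|+1}|\varphi_I|$ models.

The points where $\varphi_I=1$ are covered by at most $a8^b$ subcubes, each fixing the variables of one group. The other points are covered by at most $b^a$ subcubes, each falsifying one clause from every group in $I$. Thus fewer than $2^a$ inferences count the models, on networks with
$$\log L=O(b+a\log b+\log m),\qquad c\le3\max(a,b).$$
Take $b=\lceil\sqrt{m\log m}\rceil$ and $a=\lceil m/b\rceil$. Then $\log L=O(\sqrt{m\log m})$, and the first running time would decide the formula in time $2^{o(m)}$. With $a=b=\lceil\sqrt m\rceil$, so would the second. □

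For the size of the multinet no complexity assumption is needed. The proof uses the standard device of parity substitution and random restriction (see [Ben-Sasson, 2009]).

**Theorem 4** *There are arbitrarily large networks with $q=2$ and $w=0$ for which every multinet with $s$ blocks, all of them contexts, and with width $\tau$ satisfies $\tau+\log s=\Omega(\log^2(nk)/\log\log(nk))$. There are others, with $c$ arbitrarily large, for which $\tau+\log s=\Omega(c^2)$.*

Let
$$\varphi=\bigvee_{i\le a}\ \bigwedge_{j\le b}(z_{ij}\oplus z'_{ij}).$$
It is constant on each member of a cover by $a2^b+(2b)^a$ subcubes, each fixing at most $2\max(a,b)$ variables. Take a multinet of $P_\varphi$ as in the statement and set $y=1$. On each remaining block, $\varphi$ differs from $\log_2P_\varphi$ by a constant, so it has degree at most $\tau+1$.

In each pair $z_{ij},z'_{ij}$, choose one variable at random and give it a random value. A block that fixes variables from at least $r$ pairs survives with probability at most $(3/4)^r$. So under some restriction, every surviving block fixes at most $\log_{4/3}s$ of the remaining variables.

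Write the restricted $\varphi$ as a sum over the blocks, multiplying its polynomial on each block by the indicator of that block. This shows that its degree is at most $\log_{4/3}s+\tau+1$. But the restricted function is $1-\prod_i(1-\prod_jl_{ij})$ for literals $l_{ij}$ of distinct variables, so its degree is $ab$.

For the first claim take $a=\lfloor b/\log_2b\rfloor$, which gives $\log(nk)=\Theta(b)$. For the second take $a=b$. □

Since $P$ is positive, a local network could also specify its own set $A_i$ through the zeros in its tables. Our restriction to unions of contexts excludes this, and it cannot be dropped.

**Theorem 5** *If two of the sets $A_i$ may be specified by the zeros of their local networks, exact inference is #P-hard, even when $P$ is strictly positive, $q=2$, and every local network is a forest.*

Take a graph without isolated vertices, and introduce a variable $z_{v,e}$ for each edge $e$ and each end $v$ of $e$. Order the copies of each vertex. Let $V_1$ be the set of assignments in which consecutive copies of each vertex are equal. Let $V_2$ be the set in which every edge has a variable equal to 1. The uniform distribution on $V_1$ is represented by disjoint chains, and that on $V_2$ by disjoint links.

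Let $\varphi$ be the indicator of $V_1\cup V_2$. The points where $\varphi=0$ are covered by polynomially many subcubes, each violating one equality and one edge constraint. These subcubes, with $V_1$ and $V_2$, give a network of $P_\varphi$ of polynomial size.

The numbers $|V_1|$ and $|V_2|$ are known, so $P_\varphi(y=1)$ determines $|V_1\cap V_2|$. This is the number of vertex covers of the graph, which is #P-hard to compute [Valiant, 1979]. □

## 5 Summary

An expert may describe a positive distribution by overlapping contexts, choosing a different graph and a different ordering in each. If every local network has bounded treewidth and the cardinalities are bounded, the description can be converted to a multinet and evaluated exactly in quasi-polynomial time. For contexts that restrict at most $c$ variables, the cost beyond a polynomial is $2^{O(c^2)}$. Under the exponential time hypothesis, the first cost cannot be made polynomial and the second is optimal up to the constant in the exponent.

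Three questions remain open: (1) whether strict positivity, which our proofs use throughout, can be removed; (2) where the optimal exponent in Theorem 1 lies between $\log^2(nk)/\log\log(nk)$ and $\log^4(nk)$; and (3) whether that exponent can be made polynomial in $\log q$ rather than in $q$.

## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., and Ron, D. (2005). Testing Reed–Muller codes. *IEEE Transactions on Information Theory* 51.

Ben-Sasson, E. (2009). Size-space tradeoffs for resolution. *SIAM Journal on Computing* 38.

Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. *UAI*.

Buhrman, H., and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288.

Chekuri, C., and Chuzhoy, J. (2013). Large-treewidth graph decompositions and applications. *STOC*. arXiv:1304.1577.

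Chvátal, V., and Szemerédi, E. (1988). Many hard examples for resolution. *Journal of the ACM* 35.

Ehrenfeucht, A., and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation* 82.

Gaspers, S., and Szeider, S. (2013). Strong backdoors to bounded treewidth SAT. *FOCS*. arXiv:1204.6233.

Geiger, D., and Heckerman, D. (1991). Advances in probabilistic reasoning. *UAI*. arXiv:1303.5718.

Geiger, D., and Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence* 82.

Heckerman, D. (1991). *Probabilistic Similarity Networks*. MIT Press.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Jukna, S., Razborov, A., Savický, P., and Wegener, I. (1999). On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity* 8.

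Karp, R., and Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.

Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. *FOCS*.

Lauritzen, S., and Spiegelhalter, D. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B* 50.

Ordyniak, S., Schidler, A., and Szeider, S. (2021). Backdoor DNFs. *IJCAI*.

Poole, D., and Zhang, N. (2003). Exploiting contextual independence in probabilistic inference. *Journal of Artificial Intelligence Research* 18.

Valiant, L. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8.
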